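# Cone Thresholds: Optimal Approximation Ratios for Multi-Query KV-Cache Eviction

Claude

*Autonomous unpublished manuscript*

## Abstract

Output-aware key-value (KV) cache eviction seeks the $k$ tokens whose removal changes the attention outputs least. The problem is NP-hard, and practical methods rank tokens one at a time. Zhang et al. proved that one such ranking, DropKV, is within a factor of about $\sqrt w/c$ of optimal for $w$ queries. Their proof assumes that evictable tokens have small attention weights and that their value residuals lie in a cone with constant $c$.

We determine how well any efficient algorithm can do under these two assumptions, when the number of queries is part of the input and at least half of the cache is evicted. For total error, the approximation threshold is exactly $1/c$, assuming the randomized Exponential Time Hypothesis. A per-token score attains it as the evictable attention mass tends to zero. For total squared error, the threshold is exactly $1+\max\{1,1/(2c^2)\}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and rounding a convex program attains it. Without the cone condition, and again in the small-mass limit, that program exceeds the squared error of any eviction set by at most the sum of the set's DropKV scores. Saving any constant fraction of this excess is NP-hard, even with polynomially more retained tokens.

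## 1 Introduction

A transformer stores one key and one value for every past token, and at long context this cache dominates inference memory. Eviction reduces it by discarding tokens and renormalizing attention over the rest.

Early policies choose tokens by attention weight [1, 2]. Output-aware policies [3, 4, 5] instead try to minimize the change in the attention output. This is a joint problem, because the errors of different tokens can add up or cancel. DropKV, due to Zhang et al. [5], ignores the interactions and evicts the tokens that do the least harm individually. If candidate tokens have weight at most $\varepsilon$ and satisfy a cone condition with constant $c$, its total error over $w$ queries is within a factor

$$\frac{\sqrt w}{c(1-\varepsilon)(1-k\varepsilon)}\tag{1}$$

of the optimum. The measured median of $c$ is about $0.1$.

This leaves open how much is lost by ignoring the interactions. NP-hardness of the exact problem is compatible with a better algorithm achieving ratio $1.01$. We settle the worst-case question for an unrestricted number of queries. That setting covers policies that score tokens against the whole context [1, 6], as well as expected error over a large population of future queries.

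**Contributions.** All results assume small eviction weights and allow $w$ to grow with the cache.

- **Optimality of Decoupling:** When at least half of the cache is evicted, every factor in (1) except $1/c$ can be removed in polynomial time. Under the randomized Exponential Time Hypothesis (rETH), $1/c$ cannot be improved. Per-token scoring is therefore optimal for total error as $k\varepsilon\to0$.

- **An Optimal Algorithm for Squared Error:** For total squared error, DropKV can lose a factor $w$. We give an algorithm with ratio arbitrarily close to $1+\max\{1,1/(2c^2)\}$ at the same budgets, and show that any smaller constant is NP-hard.

- **Thresholds for Each Value Geometry:** For every finite set of residuals in a cone, the thresholds are $1/c_1$ and $1+1/c_2^2$, where $c_1,c_2$ are the $\ell_1$ and $\ell_2$ cone constants of the set. If the set lies in no cone, total error has no constant-factor approximation under rETH.

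- **A Tight Guarantee Without the Cone Condition:** As $k\varepsilon\to0$, polynomial time costs at most the sum of the DropKV scores in additional squared error. No smaller multiple of that sum is achievable unless $\mathrm P=\mathrm{NP}$.

## 2 Background and Related Work

### 2.1 Attention and the KV Cache

A cache has $n$ keys and values $v_1,\dots,v_n$, all visible to $w$ queries. Query $t$ has softmax weights $p_j^t$, output $a^t=\sum_jp_j^tv_j$, and residuals $r_j^t=a^t-v_j$. An eviction set is a $k$-subset $J$ of a candidate pool $L\subseteq[n]$. Norms are Euclidean.

Algorithms receive the weights and values as rational numbers. Our hard instances come from explicit keys and queries, so the lower bounds also hold when those are the input. Randomized algorithms must succeed with probability $2/3$.

### 2.2 KV-Cache Eviction

Exact eviction is NP-hard for one query, by reduction from Partition [5, 7, 8]. Since the optimum there can be zero, no multiplicative guarantee is possible without assumptions [8]. Those instances violate the cone condition. Mirzanejad [9] shows that ranking by singleton effects has unbounded ratio for a downstream KL loss, which limits one algorithm rather than all efficient ones. Work on attention coresets, streaming and minimax risk [10, 11, 12] relates memory to achievable error, rather than comparing an algorithm with the best subset of a given cache. The closest earlier result is (1).

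### 2.3 Approximation Thresholds

Our convex program is in the style of Skutella's [13]. Its rounding is a variant of the splitting method of Deville and Tillé [14], and Chauvet [15] proves a comparable variance bound for pivotal sampling. We handle softmax denominators by the exhaustive sampling of Arora, Karger and Karpinski [16].

For nonnegative scalar loads, Poisson moments are known to govern approximability [17, 18], and our ratio $2$ at $c=1$ is the counterpart of those results. Our lower bound for squared error builds on Feige's partition systems [19], adapted to vector contributions that cancel.

The lower bound for total error concerns small-set bipartite vertex expansion [20]. It uses birthday repetition [21], as in the hardness of densest subgraph [22, 23]. The analysis combines the entropic Turán argument of Chao and Yu [24] with the blowing-up method [25]. An analogous limit on improving linear proxies is known for submodular minimization in the oracle model [26].

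## 3 Method

### 3.1 Attention-Output Perturbation

Let $P_J^t=\sum_{j\in J}p_j^t$. After eviction, the output is $(a^t-\sum_{j\in J}p^t_jv_j)/(1-P^t_J)$. Subtracting $a^t$ gives the following identity.

**Lemma 1 (Perturbation [5]).** *Evicting $J$ changes the output of query $t$ by*
$$\Delta^t(J)=\frac{\sum_{j\in J}y_j^t}{1-P_J^t},\qquad y_j^t:=p_j^tr_j^t.$$

We study the total error and the total squared error,
$$F_1(J)=\sum_t\|\Delta^t(J)\|,\qquad F_2(J)=\sum_t\|\Delta^t(J)\|^2.$$
Bound (1) concerns $F_1$. The DropKV score of token $j$ is $F_2(\{j\})$, and we write $S(J)=\sum_{j\in J}F_2(\{j\})$.

### 3.2 A Decoupled Rule and a Convex Proxy

For $F_1$, the *decoupled rule* evicts the $k$ tokens with the smallest values of $\sum_t\|y_j^t\|$. It is essentially DropKV with unsquared scores.

For $F_2$, interactions matter even when all residuals are parallel. Take $k=w$ and very small weights. Let $w$ tokens each shift the first query by one unit, and let $w$ others each shift a different query by slightly more. DropKV evicts the first group and pays about $w^2$, while the second group costs about $w$.

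We therefore concatenate $y_j=(y_j^1,\dots,y_j^w)$ and solve

$$\min\Big\{\Big\|\sum_jx_jy_j\Big\|^2+\sum_jx_j\|y_j\|^2:\ x\in[0,1]^L,\ \sum_jx_j=k\Big\}.\tag{Proxy}$$

The second term is essentially the DropKV objective. Here it pays in advance for the variance of rounding.

### 3.3 Rounding

Define the potential
$$\Psi(x)=\Big\|\sum_jx_jy_j\Big\|^2+\sum_{j:\,x_j<1}x_j\|y_j\|^2.$$

**Algorithm 1.**

1. Solve (Proxy), and fix an order of the tokens.
2. While $x$ has a coordinate in $(0,1)$:
   - Scan the fractional coordinates until their running sum first reaches at least $1$, at index $i$. Let $G$ be the earlier fractional indices. Write $\sum_{j\in G}x_j=1-a$ and $x_i=a+b$.
   - For $j\in G$, *move $j$* sets $x_j=1$, sets the rest of $G$ to zero, and sets $x_i=b$.
   - *Move $i$* sets $x_i=1$ and multiplies the coordinates in $G$ by $b/(1-a)$.
   - Make the move that gives the smallest $\Psi$.
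3. Return $\hat J=\{j:x_j=1\}$.

## 4 Theoretical Guarantees

We use the two assumptions of [5].

**Assumption 1 (Small Eviction Weights).** *$p_j^t\le\varepsilon$ for all $j\in L$ and all $t$, and $k\varepsilon\le\pi<1$.*

**Assumption 2 (Cone Condition).** *For each $t$ there is a unit vector $u_t$ with $\langle u_t,r_j^t\rangle\ge c\|r_j^t\|$ for all $j\in L$.*

The hypothesis rETH states that, for some $\delta>0$, randomized algorithms cannot solve $N$-variable 3SAT in time $2^{\delta N}$.

**Theorem 1 (Exact Thresholds).** *Fix $c\in(0,1]$, $\pi\in(0,1)$ and $\eta>0$. Consider caches satisfying Assumptions 1 and 2, with $k\ge n/2$ and $w$ part of the input.*

1. *$F_1$ has a randomized polynomial-time approximation with ratio $1/c+\eta$. Under rETH, it has none with ratio $1/c-\eta$.*
2. *Let $\rho=1+\max\{1,1/(2c^2)\}$. Then $F_2$ has a randomized polynomial-time approximation with ratio $\rho+\eta$, and ratio $\rho-\eta$ is NP-hard.*

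This follows from a finer statement. For a finite set $R$ whose nonzero members have unit directions $e_i$, define

$$c_1(R)=\min_{\ell\ge0,\ \|\ell\|_1=1}\Big\|\sum_i\ell_ie_i\Big\|,\qquad c_2(R)=\min_{\ell\ge0,\ \|\ell\|_2=1}\Big\|\sum_i\ell_ie_i\Big\|.$$

Both are taken to be $1$ if $R$ has no nonzero member. The constants $c_1,c_2$ of a cache are the minima, over queries, of those of its pool residuals. By the minimax theorem, Assumption 2 says exactly that $c_1\ge c$.

**Theorem 2 (Thresholds for Each Geometry).**

1. *Under Assumption 1, the decoupled rule has ratio $1/(c_1(1-\pi))$ for $F_1$, and Algorithm 1 has ratio $(1+1/c_2^2)/(1-\pi)^2$ for $F_2$.*
2. *If also $k\ge n/2$, then for fixed $\pi$ and $\eta>0$, randomized polynomial-time algorithms achieve $(1+\eta)/c_1$ and $(1+\eta)(1+1/c_2^2)$, respectively.*
3. *Fix a nonempty finite set $R$ of nonzero rational vectors. Under rETH, no randomized polynomial-time algorithm achieves a constant ratio below $1/c_1(R)$ for $F_1$, where $1/0=\infty$. If $c_2(R)>0$, every constant ratio below $1+1/c_2(R)^2$ is NP-hard for $F_2$.*

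*The lower bounds hold on caches with $w\le n$, $k\ge0.95n$, $k\varepsilon=o(1)$, and all pool residuals within $o(1)$ of $R$. The key dimension is $O(\log^4n)$ for $F_1$ and constant for $F_2$.*

The two objectives can differ sharply. For $M$ orthogonal directions, the threshold is $\sqrt M$ for $F_1$ and $2$ for $F_2$.

Algorithm 1 also has a guarantee that needs no condition on the values.

**Theorem 3 (The Price of Polynomial Time).**

1. *Under Assumption 1, Algorithm 1 runs in polynomial time and satisfies*
$$F_2(\hat J)\le\frac1{(1-\pi)^2}\min_{J\subseteq L,\,|J|=k}\big[F_2(J)+S(J)\big].$$
2. *Fix $C\ge1$ and $\eta\in(0,1)$. It is NP-hard to find $\hat J\subseteq L$ with*
$$F_2(\hat J)\le\min_{J\subseteq L,\,|J|=k}\big[C\,F_2(J)+(1-\eta)S(J)\big].$$
*This holds with scalar values, $w\le n$ and $k\varepsilon=o(1)$, even when $n-k\le n^\eta$ and $\hat J$ may leave up to $\eta n/4$ tokens in the cache.*

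**Robustness Analysis.** Future logits are not known exactly. To model this, multiply each unnormalized attention weight by $1+\tau\xi_j$, with independent uniform signs $\xi_j$. Such noise takes the place of the cone condition.

**Proposition 1 (Uncertain Logits).** *Let $0<\tau\le1/2$, and suppose Assumption 1 holds for every $\xi$. For arbitrary values, a polynomial-time algorithm minimizes $\mathbb E_\xi F_2$ within a factor $O(\tau^{-2}(1-\pi)^{-2})$.*

All proofs are in Appendix A.

## 5 Discussion and Limitation

With small evictable mass and many queries, the value of modeling interactions depends on the loss. For total error, it cannot improve the worst-case ratio of per-token scoring under rETH. For squared error, it removes a factor that can grow with the window.

The lower bounds use constructed instances with a growing number of queries. They say nothing about a fixed window such as $w=8$, or about typical caches. Those in Theorems 1 and 2 require the exact budget, although the one in Theorem 3 does not. The algorithms in Theorem 2(2) have a large exponent depending on $\eta$ and $\pi$. We analyze attention outputs rather than downstream accuracy, and we report no experiments.

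## Appendix A: Theoretical Analysis

For a random vector $Z$, write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

### A.1 Upper Bounds

**Lemma 2 (Rounding).** *Each step of Algorithm 1 admits a distribution on moves $x\to x'$ with $\mathbb Ex'=x$ and $\mathbb E\Psi(x')\le\Psi(x)$. There are at most $k$ steps, and $|\hat J|=k$.*

*Proof.* We have $a>0$, $b\ge0$ and $a+b<1$. Every move keeps total mass $1+b$ on $G\cup\{i\}$ and raises exactly one coordinate, denoted $W$, to $1$. This proves the last sentence.

Put $q=(1-a-b)/(1-b)$. Choose move $j\in G$ with probability $qx_j/(1-a)$, and move $i$ with probability $1-q=a/(1-b)$. Then
$$\mathbb Ex_i'=qb+1-q=a+b,\qquad \mathbb Ex_j'=x_j\,\frac{q+(1-q)b}{1-a}=x_j.$$

Let $Y$ equal $y_j$ with probability $x_j/(1-a)$ for $j\in G$. Conditioning on whether $W=i$ gives
$$\operatorname{Var}\Big(\sum_jx_j'y_j\Big)=q\operatorname{Var}Y+q(1-q)(1-b)^2\|\mathbb EY-y_i\|^2\le\operatorname{Var}y_W\le\mathbb E\|y_W\|^2.$$
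The first term of $\Psi$ increases in expectation by this variance. The second decreases in expectation by exactly $\mathbb E\|y_W\|^2$. ∎

**Proof of Theorems 3(1) and 2(1).** Convex quadratic programs are solvable exactly in polynomial time [27]. Because the order is fixed, every $a$ and $b$ differs by an integer from plus or minus a prefix sum of the initial $x$. Bit lengths therefore remain polynomial.

By Lemma 2, the best move never increases $\Psi$. The indicator of any eviction set $J$ is feasible for (Proxy), so
$$(1-\pi)^2F_2(\hat J)\le\Big\|\sum_{j\in\hat J}y_j\Big\|^2\le\Big\|\sum_{j\in J}y_j\Big\|^2+\sum_{j\in J}\|y_j\|^2.\tag{2}$$
By Lemma 1, the right side is at most $F_2(J)+S(J)$. This proves Theorem 3(1).

The definitions of the cone constants give, for each $t$,
$$c_1\sum_{j\in J}\|y_j^t\|\le\Big\|\sum_{j\in J}y_j^t\Big\|,\qquad c_2^2\sum_{j\in J}\|y_j^t\|^2\le\Big\|\sum_{j\in J}y_j^t\Big\|^2.\tag{3}$$
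Repeated residuals cause no difficulty, since merging nonnegative coefficients does not decrease their $\ell_1$ or $\ell_2$ norm.

The second inequality and (2) give the ratio for $F_2$. For the output $\hat J$ of the decoupled rule, the argument of [5] gives
$$(1-\pi)F_1(\hat J)\le\sum_{j\in\hat J}\sum_t\|y_j^t\|\le\sum_{j\in J}\sum_t\|y_j^t\|\le F_1(J)/c_1.\qquad∎$$

**Proof of Theorem 2(2).** Let $J^*$ be optimal, and let $\delta$ be a sufficiently small constant depending on $\eta$ and $\pi$. If $k<8\delta^{-2}\ln(4w/\delta)$, enumerate all subsets. This takes polynomial time because $n\le2k$.

Otherwise, sample $m=O(\delta^{-2}\log 2w)$ pool tokens uniformly with replacement. Try all $2^m$ guesses of which samples lie in $J^*$. For each guess, let $\hat P^t$ be $|L|/m$ times the total weight that query $t$ gives to the guessed samples. Since $|L|p_j^t\le2$, Hoeffding's inequality shows that, with probability at least $0.9$, the correct guess satisfies $|\hat P^t-P^t_{J^*}|\le\delta$ for all $t$. Discard guesses with some $\hat P^t>\pi+\delta$.

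For each remaining guess, replace $y_j^t$ by $y_j^t/(1-\hat P^t)$ and add the constraints $\sum_jx_jp_j^t\le\hat P^t+\delta$. For $F_2$, solve (Proxy) with these changes. For $F_1$, minimize $\sum_jx_j\sum_t\|y_j^t\|$ over the same polytope. Skip infeasible programs.

Under the correct guess, $J^*$ is feasible. By (3), the program's value is at most $1+O(\delta/(1-\pi))$ times $(1+1/c_2^2)F_2(J^*)$ or $F_1(J^*)/c_1$, respectively.

Round using the random moves of Lemma 2. Define the *rescaled cost* of the result as $F_2$ or $F_1$ with denominators $1-\hat P^t$. Its expectation is at most the program's value. By Markov's inequality, it is at most $1+\delta$ times that value with probability at least $\delta/2$.

Each sum $\sum_jx_jp_j^t$ is a martingale with at most $k$ increments, each of size at most $2\varepsilon\le2/k$. By Azuma's inequality, it increases by more than $\delta$ with probability at most $e^{-\delta^2k/8}\le\delta/(4w)$.

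Thus, with probability at least $\delta/4$, the cost bound holds and $P^t_{\hat J}\le\hat P^t+2\delta$ for all $t$. The true cost then exceeds the rescaled cost by a factor of at most $1+O(\delta/(1-\pi))$. Repeat the rounding $O(1/\delta)$ times per guess and return the best set. ∎

### A.2 From Incidence Patterns to Caches

A *pattern* consists of tokens $j$, queries $t$, an incidence relation $j\sim t$, and contributions $z_j=\omega_jr_j$. Here $r_j\in R$, and the weights $\omega_j$ lie between an inverse polynomial and a constant. Put
$$z^t(J)=\sum_{j\in J,\ j\sim t}z_j.$$
The pattern has *dimension* $d_0$ if it comes with vectors $\phi_t,\psi_j\in\mathbb Z^{d_0}$, with polynomially bounded entries, such that $\langle\phi_t,\psi_j\rangle$ is $0$ when $j\sim t$ and at least $1$ otherwise.

**Lemma 3 (Realization).** *A pattern with $n-1$ tokens and dimension $d_0$ yields, in polynomial time, a cache of key dimension $d_0+1$ whose pool is those tokens. It has $n\varepsilon=o(1)$ and pool residuals $r_j+o(1)$. With $\theta=(nw)^{-5}$,*
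$$\|\Delta^t(J)/\theta-z^t(J)\|=O((nw)^{-3})\quad\text{for all }t\text{ and all }J\subseteq L.$$

*Proof.* Add one token outside the pool, with key and value zero. Give token $j$ the value $-r_j$ and the key $(\psi_j,\ln(\theta\omega_j))$. Let query $t$ be $(\phi_t\ln\theta,1)$, multiplied by $\sqrt{d_0+1}$ to cancel the softmax scaling.

The unnormalized weight $b_j^t$ equals $\theta\omega_j$ if $j\sim t$, and is at most $\theta^2\omega_j$ otherwise. Hence $\varepsilon=O(\theta)$, $\|a^t\|=O(n\theta)$, and
$$\Delta^t(J)=\frac{\sum_{j\in J}b_j^t(r_j+a^t)}{1+\sum_{j\in L\setminus J}b_j^t}=\theta z^t(J)+O(n^2\theta^2).$$
Rounding the real constants to $O(\log nw)$ bits preserves this estimate. ∎

Consequently $F_1/\theta$, $F_2/\theta^2$ and $S/\theta^2$ are within $o(1)$ of the same quantities computed from $z^t$. It suffices to prove gaps for patterns.

**Padding.** For Theorem 2(3) we construct patterns with a budget $k'$, and prove the lower bound on cost for all sets of *at least* $k'$ tokens. We then add $Z$ tokens incident with no query, using one more dimension, and put $k=k'+Z$. Every $k$-set contains at least $k'$ original tokens, so the gap is preserved. A polynomially large $Z$ gives $k\ge0.95n$ and $w\le n$.

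### A.3 Hardness for Squared Error

We use Label Cover in the following standard form [19, 28]. An instance is a biregular bipartite graph $(U,V,E)$ with maps $\varphi_{uv}:\Sigma_U\to\Sigma_V$. A labeling $\lambda$ satisfies edge $uv$ if $\varphi_{uv}(\lambda(u))=\lambda(v)$. For every $\gamma>0$, with constant degrees and alphabets, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges.

Fix positive integers $M,n_1,\dots,n_M$ and build the following incidence relation.

- Tokens are tuples $(u,\alpha,\sigma,i)$ with $u\in U$, $\alpha\in\Sigma_U$, *type* $\sigma\in[M]$, and $i\in[n_\sigma]$.
- Queries are pairs $(v,f)$. The table $f$ assigns to each $(\beta,\sigma)\in\Sigma_V\times[M]$ a neighbor of $v$ and an index in $[n_\sigma]$. Queries with the same $v$ form a *block*.
- Token $(u,\alpha,\sigma,i)$ is incident with $(v,f)$ if $uv\in E$ and $f(\varphi_{uv}(\alpha),\sigma)=(u,i)$.

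All blocks have the same constant size. By biregularity, a token of type $\sigma$ is incident with a $1/(n_\sigma|U|)$ fraction of the queries.

Each query is incident with $O(1)$ tokens. Number the tokens by integers. The polynomial $\prod_{j'\sim t}(j-j')^2$ is an inner product of its coefficients with $(1,j,j^2,\dots)$, so the pattern has constant dimension.

For a token set $J$ and a uniform query in a given block, let $N_\sigma$ count the incident tokens of $J$ of type $\sigma$. Let $\mu_\sigma=\mathbb EN_\sigma$.

**Lemma 4 (Unavoidable Variance).** *Fix $\Lambda\ge1$ and $\delta\in(0,1)$, and take $\gamma$ sufficiently small. Within each block, the $N_\sigma$ are independent. Moreover:*

1. *If the instance is satisfiable, some set $J^*$ of $|U|\sum_\sigma n_\sigma$ tokens has $N_\sigma=1$ for every query and type.*
2. *Otherwise, for every $J$, at most a $\delta$ fraction of the blocks are exceptional. A block is exceptional if $\sum_\sigma\mu_\sigma\le\Lambda$ and $\operatorname{Var}N_\sigma<(1-\delta)\mu_\sigma$ for some $\sigma$.*

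*Proof.* Write $N_\sigma=\sum_\beta Z_{\beta\sigma}$, where $Z_{\beta\sigma}$ counts the incident tokens of $J$ of type $\sigma$ whose labels project to $\beta$. Each $Z_{\beta\sigma}$ depends only on $f(\beta,\sigma)$, so these variables are independent.

For a satisfying labeling $\lambda$, take all tokens $(u,\lambda(u),\sigma,i)$. The entry $f(\lambda(v),\sigma)$ selects exactly one of each type. This proves (1).

For (2), let $Z$ be a nonnegative integer variable with $\Pr[Z\ne0]\le\delta$. Cauchy–Schwarz gives $(\mathbb EZ)^2\le\delta\,\mathbb EZ^2$, so $\operatorname{Var}Z\ge(1-\delta)\mathbb EZ$. An exceptional block $v$ therefore has some $(\beta,\sigma)$ with $\Pr[Z_{\beta\sigma}\ne0]>\delta$. Label $v$ by this $\beta$.

Let $A_u$ be the set of labels occurring in tokens of $J$ at $u$. Label $u$ uniformly from $A_u$ when it is nonempty, and put $\bar n=\max_\sigma n_\sigma$.

For exceptional $v$, more than a $\delta$ fraction of its neighbors have a label in $A_u$ projecting to $\beta$. The average of $|A_u|$ over its neighbors is at most $\bar n\sum_\sigma\mu_\sigma\le\bar n\Lambda$. Thus at most a $\delta/2$ fraction have $|A_u|>2\bar n\Lambda/\delta$. In expectation, at least a $\delta^2/(4\bar n\Lambda)$ fraction of the edges at $v$ are satisfied. Taking $\gamma=\delta^3/(4\bar n\Lambda)$ proves the claim. ∎

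**Proof of Theorem 2(3) for $F_2$.** Write $c_2=c_2(R)$. Choose a minimizer $\ell$ in its definition, with algebraic entries, and index its support by $[M]$. Put $z=\sum_\sigma\ell_\sigma e_\sigma$. Then $\|z\|=c_2$, and the Lagrange condition on the support gives
$$\langle z,e_\sigma\rangle=c_2^2\ell_\sigma.\tag{4}$$

For a large constant $K$, take $n_\sigma=\lfloor K\ell_\sigma^2\rfloor$ and $k'=|U|\sum_\sigma n_\sigma$. Tokens of type $\sigma$ contribute $\ell_\sigma e_\sigma$. In the satisfiable case, $J^*$ costs $c_2^2$ per query.

In the other case, let $|J|\ge k'$. For each block put $m=\sum_\sigma\ell_\sigma^2\mu_\sigma$. A token of type $\sigma$ adds $\ell_\sigma^2/(n_\sigma|U|)\ge1/(K|U|)$ to the average of $m$ over blocks. That average is therefore at least $1-M/K$.

By independence, the mean cost in a block is
$$\Big\|\sum_\sigma\mu_\sigma\ell_\sigma e_\sigma\Big\|^2+\sum_\sigma\ell_\sigma^2\operatorname{Var}N_\sigma.$$
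Projecting onto $z/c_2$ and using (4) bounds the first term below by $c_2^2m^2=c_2^2(2m-1)+c_2^2(m-1)^2$.

Choose $\Lambda$ so large that $\sum_\sigma\mu_\sigma>\Lambda$ implies $c_2^2(m-1)^2\ge m$. Every nonexceptional block then costs at least
$$c_2^2(2m-1)+(1-\delta)m.$$
An exceptional block has $m\le\Lambda$, so it falls short of this by at most $\Lambda$. The cost per query is thus at least
$$c_2^2(1-2M/K)+(1-\delta)(1-M/K)-\delta\Lambda.$$
This approaches $c_2^2+1$ as $K\to\infty$ and $\delta\to0$. Padding and Lemma 3 finish the proof. ∎

**Proof of Theorem 3(2).** Use a large constant number $M$ of types, each with $n_\sigma=1$ and scalar contribution $+1$. Let $n_0$ be the number of these tokens. Add $Z=n_0^{\lceil2/\eta\rceil}$ *light* tokens, each incident with every query (take $\psi_j=0$) and contributing $-M/Z$. Set $k=M|U|+Z$. For large instances, the realized cache has $n\le2Z$, $n-k\le n^\eta$ and $w\le n$.

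In the satisfiable case, evict $J^*$ and all light tokens. Every query sum is zero, and the score sum per query is $M+M^2/Z$. The required output would have cost at most $(1-\eta)M+o(1)$ per query.

In the other case, consider any set leaving at most $\eta n/4\le\eta Z/2$ tokens. Its light tokens contribute $-M'$ to every query, where $(1-\eta/2)M\le M'\le M$. With $\mu=\sum_\sigma\mu_\sigma$, a block costs
$$(\mu-M')^2+\sum_\sigma\operatorname{Var}N_\sigma.$$

Take $\Lambda=2M$. If $\mu>2M$, the cost is at least $M^2\ge M'$. Every other nonexceptional block costs at least
$$(1-\delta)\big[(\mu-M')^2+\mu\big]\ge(1-\delta)(M'-1/4).$$
The average is at least $(1-\delta)^2(M'-1/4)$. This exceeds $(1-3\eta/4)M$ for large $M$ and small $\delta$. By Lemma 3, the required output would decide Label Cover. ∎

### A.4 Hardness for Total Error

The sparsification lemma [29], the quasilinear PCP theorem [30], and the standard reduction from 3SAT to independent set give the following fact. Under rETH, there is $\gamma>0$ such that no randomized algorithm running in time $2^{\nu^{0.9}}$ distinguishes $\nu$-vertex graphs with independence number $\alpha\ge A:=\nu/3$ from those with $\alpha\le(1-\gamma)A$.

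Given such a graph, put $h=\lceil\nu^{3/4}\rceil$, and let $\mathcal X$ be its family of independent $2h$-sets. Define
$$N_X=\binom A{2h},\quad N_Y=\binom Ah,\quad D=\binom{2h}h,\quad T=\binom{A-h}h.$$
Then $N_XD=N_YT$.

Inside an independent set of size $A$, each $h$-set lies in $T$ of the $N_X$ subsets of size $2h$. The next lemma shows that such overlap is impossible when $\alpha$ is smaller.

**Lemma 5 (Few Overlaps).** *Fix $\Lambda\ge1$, let $\nu$ be large, and suppose $\alpha\le(1-\gamma)A$. Let $\mathcal F\subseteq\mathcal X$ have size at most $\Lambda N_X$. Call an $h$-set heavy if it lies in at least $T/\Lambda$ members of $\mathcal F$. Then at most $D|\mathcal F|/\Lambda$ pairs $(x,y)$ have $y\subset x\in\mathcal F$ with $y$ heavy.*

*Proof.* Suppose otherwise. Let $\mathcal H$ be the family of heavy sets. Let $\mathcal F'$ consist of those $x\in\mathcal F$ for which at least a $1/(2\Lambda)$ fraction of the $h$-subsets are heavy. Counting pairs gives
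$$|\mathcal H|/N_Y\le\Lambda|\mathcal F|/N_X,\qquad|\mathcal F'|\ge|\mathcal F|/(2\Lambda).\tag{5}$$

Let $(X_1,\dots,X_{2h})$ be a uniform ordering of a uniform member of $\mathcal F'$, and put $Z=\{X_1,\dots,X_h\}$. We bound its entropy $H(Z)$, in nats, in two ways.

*Lower bound.* Write $H_i=H(X_i\mid X_{<i})$. By exchangeability,
$$H_i-H_{i+1}=I(X_i;X_{i+1}\mid X_{<i}).$$
Given $X_{<i}$, these two vertices have the same law, and they are always distinct and nonadjacent. By the Motzkin–Straus theorem [31], two independent samples from any law are distinct and nonadjacent with probability at most $1-1/\alpha$. The mutual information is therefore at least $-\ln(1-1/\alpha)\ge1/\alpha$.

It follows that $H_i\ge H_{i+h}+h/\alpha$. The first $h$ of the $H_i$ sum to $H(Z)+\ln h!$, and all $2h$ sum to $\ln(|\mathcal F'|(2h)!)$. Hence
$$H(Z)+\ln h!\ge\tfrac12\ln\big(|\mathcal F'|(2h)!\big)+\frac{h^2}{2\alpha}.\tag{6}$$

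*Upper bound.* Condition on the member $x\in\mathcal F'$. Let $f(Z)$ be the least value of $|Z\setminus y|$ over heavy $y\subset x$. Swapping one element changes $f$ by at most $1$, so exposing $X_1,\dots,X_h$ gives a martingale with increments at most $1$. Azuma's inequality yields
$$\frac1{2\Lambda}\le\Pr[f=0]\le e^{-(\mathbb Ef)^2/(2h)}.$$
Thus $\mathbb Ef=O(\sqrt h)$, uniformly in $x$. We can describe $Z$ by a nearest heavy set, the number $f$, and the $2f$ exchanged vertices. Therefore
$$H(Z)\le\ln|\mathcal H|+O(\sqrt h\ln\nu).\tag{7}$$

*Comparison.* Directly from the definitions,
$$\ln(N_Yh!)-\tfrac12\ln\big(N_X(2h)!\big)=\tfrac12\sum_{i=0}^{h-1}\ln\frac{A-i}{A-h-i}\le\frac{h^2}{2(A-2h)}.$$
Together with (6) and (7), this gives
$$\ln\frac{|\mathcal H|}{N_Y}\ge\frac12\ln\frac{|\mathcal F'|}{N_X}+\frac{h^2}2\Big(\frac1\alpha-\frac1{A-2h}\Big)-O(\sqrt h\ln\nu).$$
The middle term is $\Omega(\nu^{1/2})$, and the last is $O(\nu^{3/8}\ln\nu)$. Substituting (5) gives $\ln(|\mathcal F|/N_X)=\Omega(\nu^{1/2})$. This contradicts $|\mathcal F|\le\Lambda N_X$. ∎

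**Proof of Theorem 2(3) for $F_1$.** Fix a large constant $Q$. Choose directions $e_1,\dots,e_M$ of members of $R$, allowing repetitions, whose average has norm at most $c_1(R)+1/Q$. If $|\mathcal X|<N_X$, then $\alpha<A$ and we reject.

*Construction.* The tokens are the pairs $(x,\sigma)\in\mathcal X\times[M]$, with contribution $e_\sigma$. The budget is $k'=MN_X$. Put $B=\lceil T/Q\rceil$ and $s=\nu^2$. Draw independent uniform functions $g_1,\dots,g_s$ from the tokens to $[B]$. There are two kinds of queries.

- For each $h$-set $y$, index $i\in[s]$ and bucket $b\in[B]$, one query is incident with the tokens satisfying $y\subset x$ and $g_i(x,\sigma)=b$.
- Each token has $\lceil Ds/Q\rceil$ private queries, incident with it alone.

Let $\psi_{(x,\sigma)}$ list a constant $1$, the indicators of $x$ and $\sigma$, and the bits of all $s$ hash values. For the first kind of query, $|y\setminus x|$ plus the Hamming distance between $g_i(x,\sigma)$ and $b$ is linear in $\psi$. It vanishes exactly on incident tokens. For a private query of $(x',\sigma')$, use $|x'\setminus x|+\mathbf 1[\sigma\ne\sigma']$.

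The dimension is $O(\nu^3)$. This is $O(\log^4n)$ because $n\ge N_X\ge2^h$. The whole construction has size $2^{O(h\log\nu)}$.

*Case $\alpha\ge A$.* Fix an independent $A$-set $I$, and let $J^*$ contain all $k'$ tokens with $x\subset I$. A query $(y,i,b)$ has zero cost unless $y\subset I$. In that case, $MT$ tokens of $J^*$ enter it independently, each with probability $1/B$.

Put $\lambda=MT/B\ge Q/2$. The query sum has mean of norm at most $\lambda(c_1(R)+1/Q)$ and variance at most $\lambda$. Its expected distance from its mean is at most $\lambda\sqrt{2/Q}$.

There are $N_YsB$ such queries, and $N_YsB\lambda=Dsk'$. Apply Markov's inequality to the sum of the deviations and add the private queries. With probability at least $0.9$, the cost of $J^*$ is at most
$$\big(c_1(R)+3/Q+10\sqrt{2/Q}\big)Dsk'.\tag{8}$$

*Case $\alpha\le(1-\gamma)A$.* First fix a nonempty token set $W$ with $|W|\le B/Q$, and order it. Call $(j,i)$ a *repeat* if $g_i(j)$ equals the $g_i$-value of an earlier member of $W$. The number of repeats is stochastically dominated by $\operatorname{Bin}(s|W|,1/Q)$. It exceeds $2s|W|/Q$ with probability at most $e^{-s|W|/(3Q)}$.

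There are at most $(M2^\nu)^m$ token sets of size $m$, and $s=\nu^2$. With probability $1-o(1)$, the bound on repeats therefore holds for all such $W$ at once. For each of them, at least $(1-4/Q)s|W|$ pairs $(j,i)$ then have $j$ as the only member of $W$ in its $g_i$-bucket.

Now let $k'\le|J|\le Qk'$. Apply Lemma 5, with $\Lambda=MQ^2$, to the projection $\mathcal F$ of $J$ onto $\mathcal X$. At most $MD|\mathcal F|/\Lambda\le D|J|/Q^2$ pairs consist of a token of $J$ and one of its heavy $h$-subsets.

If $y$ is not heavy, the set $W_y$ of tokens of $J$ containing it has size at most $MT/\Lambda\le B/Q$. Apply the bound on repeats to each $W_y$. At least
$$(1-1/Q^2)(1-4/Q)Ds|J|\ge(1-5/Q)Dsk'\tag{9}$$
queries are incident with exactly one token of $J$, and each costs $1$. If instead $|J|>Qk'$, the private queries alone cost at least $Dsk'$.

The ratio of (9) to (8) tends to $1/c_1(R)$ as $Q\to\infty$. After padding and Lemma 3, any smaller constant approximation ratio would distinguish the two cases in time $2^{O(\nu^{3/4}\log\nu)}$. Constantly many repetitions give bounded error, contradicting rETH. ∎

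### A.5 Proof of Theorem 1

We first show that $c_1\ge c$ implies $c_2^2\ge\min\{1,2c^2\}$. Consider $z=\sum_i\ell_ie_i$ with $\ell\ge0$ and largest coefficient $\ell_1$. Put $g=\sum_{i>1}\ell_i$. The case $g=0$ is immediate.

If $g\ge\ell_1$, then $\|\ell\|_2^2\le\|\ell\|_1^2/2$. Hence $\|z\|^2\ge c^2\|\ell\|_1^2\ge2c^2\|\ell\|_2^2$.

If $0<g<\ell_1$, put $m=e_1+g^{-1}\sum_{i>1}\ell_ie_i$, so that $\|m\|\ge2c$. Each $\|e_1+e_i\|\ge2c$ gives $1+\langle e_1,e_i\rangle\ge2c^2$, and thus $\langle e_1,m\rangle\ge2c^2$. Since $z=(\ell_1-g)e_1+gm$,
$$\|z\|^2\ge(\ell_1-g)^2+4c^2\ell_1g\ge\min\{1,2c^2\}(\ell_1^2+g^2)\ge\min\{1,2c^2\}\|\ell\|_2^2.$$
The upper bounds now follow from Theorem 2(2).

For the lower bounds with $c<1$, take $R=\{(c',\pm\sqrt{1-c'^2})\}$, with rational coordinates and $c'>c$ arbitrarily close to $c$. Then $c_1(R)=c'$ and $c_2(R)^2=\min\{1,2c'^2\}$. For $c=1$, take the scalar set $R=\{1\}$. In both cases, the caches in Theorem 2(3) satisfy Assumptions 1 and 2 for large $n$. ∎

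### A.6 Proof of Proposition 1

Fix a query with unperturbed weights $p_j$. Put $b_j=p_j(1+\tau\xi_j)$ and $Z=\sum_jb_j\in[1/2,3/2]$. Tildes denote perturbed quantities. Define
$$y_j=Z^2\tilde p_j\tilde r_j=b_j\sum_ib_i(v_i-v_j).$$
This is a polynomial of degree at most two in $\xi$, so all products $\mathbb E\langle y_i,y_j\rangle$ are computable in polynomial time. Algorithm 1 uses only inner products. We run it with these, summed over the queries.

By Lemma 1, $\sum_{j\in J}y_j=Z^2(1-\tilde P_J)\tilde\Delta(J)$. For every eviction set $J$, therefore,
$$\frac{(1-\pi)^2}{16}\,\mathbb E\|\tilde\Delta(J)\|^2\le\mathbb E\Big\|\sum_{j\in J}y_j\Big\|^2\le\frac{81}{16}\,\mathbb E\|\tilde\Delta(J)\|^2.\tag{10}$$

Let $a'$ be the perturbed output after evicting $J$. It is independent of $(\xi_j)_{j\in J}$, and $Z\tilde\Delta(J)=\sum_{j\in J}b_j(a'-v_j)$. Taking the variance over those signs gives
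$$\tau^2\sum_{j\in J}p_j^2\,\mathbb E\|a'-v_j\|^2\le\tfrac94\,\mathbb E\|\tilde\Delta(J)\|^2.$$

Also $\tilde r_j=a'-v_j-\tilde\Delta(J)$, so $\|y_j\|\le\frac94p_j\big(\|a'-v_j\|+\|\tilde\Delta(J)\|\big)$. Since $\sum_jp_j^2\le1$,
$$\sum_{j\in J}\mathbb E\|y_j\|^2=O(\tau^{-2})\,\mathbb E\|\tilde\Delta(J)\|^2.$$
Sum this and (10) over the queries, and apply the second inequality of (2) with $J$ optimal for $\mathbb E_\xi F_2$. ∎
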